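\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\qat}{\textsc{QuAcq2}\xspace}
\newcommand{\ma}{\textsc{MemAcq}\xspace}
\newcommand{\yes}{\textit{yes}\xspace}
\newcommand{\no}{\textit{no}\xspace}
\newcommand{\sol}{\mathit{sol}}
\newcommand{\var}{\mathit{var}}
\newcommand{\NRD}{\mathrm{NRD}}
\newcommand{\CL}{\mathrm{CL}}

\title{When Are Partial Queries Needed\\ for Constraint Acquisition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial queries were brought into constraint acquisition because a learner
that shows only complete assignments to the user may need exponentially many
of them. We determine the constraint languages for which this happens. For
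every finite language over a finite domain, the answer depends on the
existence of a gadget that we call a lock, and this is decidable. If the
language has a lock, networks on $n$ variables require $2^{\Omega(n)}$
membership queries, even when a solution is supplied. If it has none, one
solution and a number of membership queries linear in the size of the basis
are enough, and the number of negative answers is linear in the size of the
target. We also determine when the initial solution can be dispensed with.
The saving due to partial queries is always either exponential or at most
quadratic. For Boolean and for binary languages it is either exponential or a
constant factor.
\end{abstract}

\section{Introduction}

In constraint acquisition, a learner builds a constraint network by
questioning a user who can recognize solutions but cannot write a model. The
simplest question is the \emph{membership query} \cite{angluin}, which shows a
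complete assignment and asks whether it is a solution. This is how
\emph{Conacq.2} works, and in the worst case exponentially many such queries
are necessary \cite{conacq}. \textsc{QuAcq} \cite{quacq1} and its successor
\qat \cite{quacq2} avoid the explosion by showing assignments to subsets of
the variables. With these \emph{partial queries}, \qat learns $m$ constraints
on $n$ variables, out of a basis of $b$ candidates, in $O(m\log n+b)$ queries.

The cost of learning with partial queries has since been examined language by
language. It is determined in \cite{quacq2} for all subsets of
$\{=,\neq,>\}$. Bessiere, Carbonnel and Katsirelos \cite{chain} classify the
binary languages. They also show that for any language the cost lies between
$\Omega(\NRD(n))$ and $O(\CL(n)\log n)$, where $\NRD$ is the non-redundancy of
the language and $\CL$ is its chain length. These two parameters have recently
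been separated \cite{separating}. Learning dichotomies are also known for
formulas with quantified variables \cite{dalmau,chenvaleriote}. They concern
running time in stronger learning models, and their negative side rests on
cryptographic assumptions.

A partial query asks more of the user than a membership query does. Its answer
depends on the constraints that the user has in mind, so two networks with the
same solutions may answer it differently. A simulator or a legacy program that
checks complete configurations may be unable to answer it at all. It is thus
natural to ask which languages really need partial queries. To our knowledge,
this question has not been considered.

We answer it for every finite language over a finite domain. We identify one
obstruction, a pair of networks that we call a \emph{lock}, and prove the
following. First, a language with a lock requires $2^{\Omega(n)}$ membership
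queries. This remains true if the learner is randomized, is given a solution,
and may ask up to $\varepsilon n$ partial queries. Second, a language without a
lock can be learned from any one solution with $O(\min\{b,\CL(n)\})$ membership
queries, of which only $O(m)$ are negative. Thus, as soon as subexponentially
many membership queries suffice, they meet both of the above upper bounds for
partial queries, without the logarithmic factors. Third, the initial solution
can be dispensed with exactly when some constant assignment satisfies all
non-empty relations. Fourth, if there is a lock then there is one on $|D|^3$
variables, where $D$ is the domain, and a fixpoint computation finds it.

Section~\ref{sec:background} fixes the notation.
Section~\ref{sec:related} relates our techniques to the closest earlier work.
Section~\ref{sec:main} presents locks, our learner \ma, and the dichotomy.
Section~\ref{sec:simple} makes the criterion explicit for some simple
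languages, and Section~\ref{sec:conclusion} states what remains open.

\section{Background}\label{sec:background}

We fix a finite domain $D$ with $|D|\geq 2$ and a \emph{language} $\Gamma$,
that is, a finite set of relations over $D$ of arities between $1$ and $r$.
Constants in asymptotic notation may depend on $\Gamma$. A \emph{constraint}
$c$ consists of a relation of $\Gamma$ and a tuple of variables, in which
repetitions are allowed. The set of these variables is $\var(c)$. A
\emph{network} is a set $C$ of constraints on a finite set of variables, and
$\sol(C)$ is its set of solutions. Networks with the same solutions are
\emph{equivalent}. Assignments are complete unless we say otherwise.

The \emph{violation set} $\kappa_C(e)$ is the set of constraints of $C$ that
the assignment $e$ violates. A violation set of $C$ is \emph{minimal} if it is
non-empty and properly contains no non-empty violation set of $C$. If
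$\varphi$ is a map between sets of variables, $\varphi(c)$ is the constraint
obtained by applying $\varphi$ to each variable of $c$. We will often use the
fact that
\begin{equation}\label{eq:rename}
h \text{ violates } \varphi(c) \iff h\circ\varphi \text{ violates } c .
\end{equation}

The learner knows a set $X$ of $n$ variables and a \emph{basis} $B$ of $b$
constraints on $X$, so that $b\leq|\Gamma|n^r$. It has to return a network
equivalent to an unknown \emph{target} $T\subseteq B$. We let $m$ be the
smallest size of a subset of $B$ equivalent to $T$. The \emph{membership
query} $ASK(e)$, for $e\in D^X$, is answered \yes if $e\in\sol(T)$ and \no
otherwise. A \emph{partial query} is an assignment to some $Y\subseteq X$. It
is answered \yes if it satisfies every $c\in T$ with $\var(c)\subseteq Y$.
When we speak of learning a language, the basis consists of all constraints
on $X$.

A \emph{seed} is a solution of $T$, chosen by an adversary and given to the
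learner at the start. We write $M(n)$ and $P(n)$ for the optimal worst-case
numbers of membership queries and of partial queries for learning $\Gamma$
deterministically from a seed. Clearly $P(n)\leq M(n)$. We say that $\Gamma$
has a \emph{constant solution} if there is $d\in D$ such that every non-empty
relation of $\Gamma$ contains $(d,\ldots,d)$.

A network is \emph{non-redundant} if none of its constraints is implied by the
others. A \emph{chain} is a sequence of constraints none of which is implied by
the preceding ones. Following \cite{chain}, $\NRD(n)$ and $\CL(n)$ are the
largest sizes of a non-redundant network and of a chain on $n$ variables. We
have $m\leq\NRD(n)\leq\CL(n)$. The counting bound of \cite{chain} also holds in
the presence of a seed:
\begin{equation}\label{eq:nrd}
P(n)\geq \NRD(n)-1 .
\end{equation}
Indeed, deleting one constraint from a non-redundant network leaves a
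satisfiable network, whose subsets are pairwise non-equivalent and share a
seed. We call $\Gamma$ \emph{trivial} if each of its relations is empty or
full, in which case $M(n)=P(n)=0$. Otherwise, constraints on disjoint sets of
variables show that $\NRD(n)\geq\lfloor n/r\rfloor$.

\section{\ma versus Earlier Learners}\label{sec:related}

The closest earlier algorithm is SPEX, due to Bshouty, Drachsler-Cohen, Vechev
and Yahav \cite{spex}, which learns disjunctions or conjunctions of arbitrary
predicates from membership queries. In our terms, it queries assignments whose
violation sets in the current basis are minimal. If $\delta$ is the largest
possible number of minimal violation sets, then SPEX asks at most $b\delta$
queries, and every learner needs at least $\delta$. More generally, the cost of
learning a finite class from membership queries is approximated by its extended
teaching dimension \cite{moshkov,hegedus}. Both parameters are maxima over
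exponentially many objects for each $n$, and these results do not tell how
they grow for a given language.

We add two ingredients. Lemma~\ref{lem:minimal} shows that two minimal
violation sets that coincide locally already yield a lock. Together with SPEX,
this gives $O(b^2)$ queries from a seed when there is no lock.
Lemma~\ref{lem:decisive} shows that there is then a query for which either
answer makes permanent progress, and this brings the bound down to $O(b)$. Its
proof symmetrizes the basis over a set of variables borrowed from the indicator
problem of Jeavons, Cohen and Gyssens \cite{indicator}. Once a lock is
available, the lower bound is an adversary argument of the kind introduced by
Angluin \cite{angluin}.

\section{Constraint Acquisition with Membership Queries}\label{sec:main}

Let $A_0$ and $A_1$ be networks on the same variables, and let $Z$ be a subset
of these variables. For $z\in D^Z$, let $S_i(z)$ be the set of solutions of
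$A_i$ that extend $z$. The triple $(A_0,A_1,Z)$ is a \emph{lock} if
\begin{itemize}
\item[(L1)] for every $z$, the sets $S_0(z)$ and $S_1(z)$ are equal or
disjoint;
\item[(L2)] for some $z$, called \emph{neutral}, they are non-empty and equal;
\item[(L3)] for some $z$, called \emph{separating}, they are non-empty and
disjoint.
\end{itemize}
A language is \emph{lock-free} if there is no lock over it. We call the
solutions of $A_0\cup A_1$ \emph{common}. Condition (L1) is equivalent to the
following statement: every solution of $A_0$ or of $A_1$ that agrees on $Z$
with a common solution is itself common.

\subsection{Description of \ma}

\ma (Algorithm~\ref{alg:ma}) maintains the set $H$ of constraints of $B$ that
no known solution violates. It also maintains a set $E$ of \emph{candidates}.
These are assignments that violate $H$ but have not been ruled out as solutions
of $T$. Its queries are taken from decisive pairs. A \emph{decisive pair} for
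$(H,E)$ consists of an assignment $g$ and a non-empty set $I\subseteq E$ such
that
\begin{itemize}
\item[(D1)] $\varnothing\neq\kappa_H(g)\subseteq\kappa_H(e)$ for every
$e\in I$;
\item[(D2)] if $c\in\kappa_H(g)$ and $e'\in E$ agrees on $\var(c)$ with a
member of $I$, then $e'\in I$.
\end{itemize}

\begin{algorithm}[ht]
\KwIn{A basis $B$ and a seed $s$}
\KwOut{A network equivalent to the target}
$H\gets B\setminus\kappa_B(s)$\;
$E\gets D^X\setminus\sol(H)$\;
\While{$E\neq\varnothing$}{
  choose a decisive pair $(g,I)$ for $(H,E)$\label{l:choose}\;
  \eIf{$ASK(g)=\yes$}{
    $H\gets H\setminus\kappa_H(g)$; $E\gets E\setminus\sol(H)$\label{l:yes}\;
  }{
    $E\gets E\setminus I$\label{l:no}\;
  }
}
\Return $H$\;
\caption{\ma}\label{alg:ma}
\end{algorithm}

A positive answer removes constraints from $H$ (line~\ref{l:yes}). After a
negative answer, \qat would use partial queries to locate a violated constraint
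of $T$. \ma does not try to locate one. By (D1), it may discard all of $I$
(line~\ref{l:no}). By (D2), whichever constraint caused the answer, one tuple
of values on its variables has now disappeared from $E$.

\subsection{Illustration}

The language $\{=\}$ has the lock $A_0=\{u=x\}$, $A_1=\{u=y\}$, $Z=\{x,y\}$.
Equal values for $x$ and $y$ are neutral, and distinct values are separating.
Suppose that the target ties each of $u_1,\ldots,u_k$ either to $x$ or to $y$.
A query with $x=y$ reveals nothing about these $k$ choices. A query with
$x\neq y$ is positive only if it guesses all of them.

Now consider $\{>\}$ over $\{0,1\}$, with variables $(x,x',y,y')$, target
$\{x>y\}$ and seed $(1,1,0,0)$. Initially $H=\{x>y,\ x>y',\ x'>y,\ x'>y'\}$,
and no assignment violates exactly one constraint of $H$. The table shows a run
of \ma. The first answer does not tell which of two constraints is responsible,
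but it settles every candidate with $x=0$. After the fourth answer, $E$ is
empty and $H=\{x>y\}$.

\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
$g$ & $\kappa_H(g)$ & $I$ & $ASK$\\
\hline
$(0,1,0,0)$ & $x>y,\ x>y'$ & candidates with $x=0$ & \no\\
$(1,0,0,0)$ & $x'>y,\ x'>y'$ & candidates with $x'=0$ & \yes\\
$(1,1,1,0)$ & $x>y$ & candidates with $y=1$ & \no\\
$(1,1,0,1)$ & $x>y'$ & candidates with $y'=1$ & \yes\\
\hline
\end{tabular}
\end{center}

\subsection{Theoretical analysis}

Our first goal is to show that line~\ref{l:choose} can always be executed when
the language is lock-free.

\begin{lemma}\label{lem:minimal}
Let $H$ be a satisfiable network over a lock-free language, and let $g,g'$ be
assignments whose violation sets in $H$ are minimal. If $g$ and $g'$ agree on
$\var(c)$ for some $c\in\kappa_H(g)$, then $\kappa_H(g)=\kappa_H(g')$.
\end{lemma}

\begin{proof}
Let $K_0=\kappa_H(g)$ and $K_1=\kappa_H(g')$. Both contain $c$. Suppose that
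$K_0\neq K_1$, and put $A_i=H\setminus K_i$ and $Z=\var(c)$. By minimality, the
violation set in $H$ of a solution of $A_i$ is either $\varnothing$ or $K_i$.
It is $K_i$ exactly when the solution violates $c$.

If $z\in D^Z$ satisfies $c$, then $S_0(z)$ and $S_1(z)$ both consist of the
solutions of $H$ that extend $z$. If $z$ violates $c$, then all members of
$S_i(z)$ have violation set $K_i$, so $S_0(z)$ and $S_1(z)$ are disjoint. This
proves (L1). The restriction to $Z$ of a solution of $H$ is neutral, and that
of $g$ and $g'$ is separating. Hence $(A_0,A_1,Z)$ is a lock, a contradiction.
\end{proof}

Lemma~\ref{lem:minimal} compares only assignments with minimal violation sets,
whereas (D2) concerns all candidates. We bridge the gap by applying the lemma
to a much larger network, in which the candidates are interchangeable. That
network is used only in the proof.

\begin{lemma}\label{lem:decisive}
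Let $H$ be a satisfiable network on $X$ over a lock-free language, and let $E$
be a non-empty subset of $D^X\setminus\sol(H)$. Then there is a decisive pair
for $(H,E)$.
\end{lemma}

\begin{proof}
Let $s\in\sol(H)$. We take $V=D\times D^E$ as a new set of variables and write
its elements as $v=(v_*,(v_e)_{e\in E})$. The projections $p_*(v)=v_*$ and
$p_e(v)=v_e$ are assignments to $V$. Define $\varphi:X\to V$ by
\[
\varphi(x)=\bigl(s(x),(e(x))_{e\in E}\bigr),
\]
so that $p_*\circ\varphi=s$ and $p_e\circ\varphi=e$. Each permutation $\sigma$
of $E$ induces a permutation $\hat\sigma$ of $V$, defined by
$p_*\circ\hat\sigma=p_*$ and $p_e\circ\hat\sigma=p_{\sigma(e)}$. The maps
$\hat\sigma$ form a group. Let
\[
H^*=\bigcup_{\sigma}\hat\sigma(\varphi(H)),
\]
and write $\kappa^*$ for $\kappa_{H^*}$. By \eqref{eq:rename}, $p_*$ is a
solution of $H^*$. Since each $\hat\sigma$ permutes the constraints of $H^*$,
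we have $\kappa^*(h\circ\hat\sigma)=\hat\sigma^{-1}(\kappa^*(h))$ for every
assignment $h$ to $V$. Thus composing with $\hat\sigma$ preserves the
minimality of violation sets and the inclusions between them.

Pick $e_1\in E$. As $e_1$ violates $H$, the set $\kappa^*(p_{e_1})$ is not
empty. Choose $h$ such that $\kappa^*(h)$ is minimal and contained in
$\kappa^*(p_{e_1})$. Then $h$ violates $\hat\sigma(\varphi(H))$ for some
$\sigma$. After replacing $h$ by $h\circ\hat\sigma$ and $e_1$ by $\sigma(e_1)$,
we may assume that $h$ violates $\varphi(H)$. We set
\[
g=h\circ\varphi,\qquad I=\{e\in E\mid \kappa^*(h)\subseteq\kappa^*(p_e)\}.
\]
Then $e_1\in I$ and $\kappa_H(g)\neq\varnothing$. Let $c\in\kappa_H(g)$ and
$e\in I$. The constraint $\varphi(c)$ is violated by $h$, hence by $p_e$, so
$e$ violates $c$. This proves (D1).

For (D2), suppose in addition that $e'\in E\setminus\{e\}$ agrees with $e$ on
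$\var(c)$. Let $\tau$ be the transposition of $e$ and $e'$. Then $\hat\tau$
fixes $\varphi(x)$ for every $x\in\var(c)$. Hence $h$ and $h\circ\hat\tau$
agree on the variables of $\varphi(c)$, a constraint that $h$ violates. Both
have minimal violation sets in $H^*$, so Lemma~\ref{lem:minimal} gives
\[
\kappa^*(h)=\kappa^*(h\circ\hat\tau)\subseteq
\kappa^*(p_e\circ\hat\tau)=\kappa^*(p_{e'}).
\]
Therefore $e'\in I$.
\end{proof}

\begin{proposition}[Correctness and complexity]\label{prop:upper}
Let $B$ be any basis over a lock-free language, let $T\subseteq B$, and let
$s\in\sol(T)$. Then \ma returns a network equivalent to $T$. It receives at
most $\min\{b,\CL(n)\}$ positive answers and at most $|D|^r m$ negative
answers.
\end{proposition}

\begin{proof}
The answers depend only on $\sol(T)$, so we may assume that $|T|=m$. The loop
has the invariants
\[
T\subseteq H,\qquad s\in\sol(H),\qquad E\cap\sol(H)=\varnothing,\qquad
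\sol(T)\subseteq\sol(H)\cup E .
\]
The first holds because we remove only constraints violated by a solution of
$T$. The second and third are immediate. The fourth could fail only in
line~\ref{l:no}. There $g$ violates some $c\in T\subseteq H$, and by (D1) so
does every member of $I$, so no solution of $T$ is discarded. By the second and
third invariants, Lemma~\ref{lem:decisive} applies at each iteration. When $E$
is empty, the first and fourth give $\sol(H)=\sol(T)$.

Let $g_1,\ldots,g_k$ be successive positive queries, and let $c_i$ be a
constraint removed because of $g_i$. Then $g_i$ violates $c_i$ and satisfies
$c_j$ for all $j>i$. So $c_k,\ldots,c_1$ is a chain contained in $B$, and
$k\leq\min\{b,\CL(n)\}$.

We charge each negative query $g$ to a constraint $c\in T$ that it violates.
Consider the set of restrictions to $\var(c)$ of the members of $E$. It has at
most $|D|^r$ elements and never grows. By (D2), line~\ref{l:no} removes from it
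the restrictions of the members of $I$, and there is at least one. Hence each
$c\in T$ is charged at most $|D|^r$ times. These bounds also prove termination.
\end{proof}

We turn to the languages that have a lock.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $(A_0,A_1,Z)$ satisfy (L1) and (L3), let $U$ be the set of its variables
outside $Z$, and let $k=\lfloor (n-|Z|)/|U|\rfloor\geq1$. A randomized learner
that asks at most $q$ membership queries and at most $p$ other yes/no questions
succeeds with probability at most $(q+1)2^{p-k}$ on some target with $n$
variables. If (L2) holds too, this remains true when a seed is given.
\end{proposition}

\begin{proof}
The set $U$ is not empty, by (L3). Take disjoint copies $U_1,\ldots,U_k$ of
$U$. For $w\in\{0,1\}^k$, let $T_w$ be the union over $j$ of a copy of
$A_{w_j}$ on $Z\cup U_j$. Any remaining variables are unconstrained.

Call an assignment \emph{informative} if its restriction $z$ to $Z$ has
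$S_0(z)\neq S_1(z)$. An assignment that is not informative is a solution of all
the $T_w$ or of none. By (L1), an informative assignment is a solution of at
most one $T_w$. By (L3), each $T_w$ has an informative solution, so the $T_w$
are pairwise non-equivalent. If (L2) holds, they share a solution, which we use
as the seed.

Fix the random bits of the learner. We associate with $w$ a code in two parts.
The first is the list of answers to the other questions, padded to $p$ bits.
The second is the index $j$ of the first informative membership query answered
\yes, with $j=0$ if there is none. Suppose that $w$ and $w'$ have the same
code. If $j>0$, the two runs coincide up to the $j$th membership query. That
query is an informative solution of both targets, so $w=w'$. If $j=0$, the two
runs coincide entirely and have the same output. So the learner succeeds on at
most one $w$ per code, that is, on at most $(q+1)2^p$ of the $2^k$ targets.
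Averaging over the random bits gives the claim.
\end{proof}

We say that $\Gamma$ is \emph{hard} if there is $\varepsilon>0$ such that, for
large $n$, every randomized learner that asks at most $\varepsilon n$ partial
queries needs at least $2^{\varepsilon n}$ membership queries to succeed with
probability $1/2$ on every target.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Gamma$ be a finite language over a finite domain.
\begin{itemize}
\item[(i)] Suppose that a seed is given. If $\Gamma$ is lock-free, then every
target over every basis can be learned with $\min\{b,\CL(n)\}+|D|^r m$
membership queries, which is in $O(\min\{b,\CL(n)\})$. Otherwise $\Gamma$ is
hard.
\item[(ii)] Suppose that no seed is given. If $\Gamma$ is lock-free and has a
constant solution, then one more query than in (i) suffices. Otherwise $\Gamma$
is hard.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}, with
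$\varepsilon=1/(3|U|)$.

For the upper bound in (ii), we query the constant solution. If the answer is
\yes, we have a seed. If it is \no, then $T$ uses an empty relation, and we
return $B$, which is unsatisfiable like $T$.

It remains to treat a language without a constant solution. On $r|D|$
variables, consider all constraints that have a non-empty relation and no
repeated variable. Each of them is satisfiable. Together they are not, because
every assignment gives some value $d$ to at least $r$ variables, and $d$ would
then be a constant solution. Split a minimal unsatisfiable subset into two
non-empty parts $A_0$ and $A_1$. Then $(A_0,A_1,\varnothing)$ satisfies (L1)
and (L3), and Proposition~\ref{prop:lower} applies.
\end{proof}

The definition of a lock does not bound its size, but a single triple needs to
be examined. Take $D^3$ as the set of variables, let $p_*,p_0,p_1$ be the three
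projections, and let $Z=\{v\mid p_0(v)=p_1(v)\}$. Initialize $A_i$ to the set
of all constraints satisfied by both $p_*$ and $p_i$. Then repeat the following
step as long as possible: pick a solution $f$ of $A_0$ or of $A_1$ that is not
common but agrees on $Z$ with a common solution, and delete from both networks
the constraints that $f$ violates.

\begin{proposition}[Decidability]\label{prop:decide}
The language is lock-free if and only if $p_0$ is common at the end of this
procedure. If it is not common, the final triple $(A_0,A_1,Z)$ is a lock.
\end{proposition}

\begin{proof}
Each step deletes a constraint, so the procedure stops, and (L1) then holds.
Throughout, $p_*$ is common and $p_i$ is a solution of $A_i$. So (L2) holds. If
$p_0$ is not common at the end, then the shared restriction of $p_0$ and $p_1$
to $Z$ is separating, and we have a lock.

Conversely, let $(A_0',A_1',Z')$ be a lock. Let $s$ be a common solution of it,
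and let $e_0\in\sol(A_0')$ and $e_1\in\sol(A_1')$ extend the same separating
assignment. The map $\psi(x)=(s(x),e_0(x),e_1(x))$ sends $Z'$ into $Z$. We
claim that $\psi(A_i')\subseteq A_i$ at all times. This is true initially by
\eqref{eq:rename}. Suppose that a step picks $f$, which agrees on $Z$ with the
common solution $f'$. Then $f\circ\psi$ is a solution of $A_0'$ or of $A_1'$
that agrees on $Z'$ with the solution $f'\circ\psi$ of $A_0'\cup A_1'$. By
(L1), $f\circ\psi$ satisfies $A_0'\cup A_1'$. So no constraint of
$\psi(A_0'\cup A_1')$ is deleted, and the claim follows. As
$p_0\circ\psi=e_0$ violates $A_1'$, the assignment $p_0$ never becomes common.
\end{proof}

For fixed $D$ there are boundedly many assignments $f$, so the test takes time
polynomial in the size of the truth tables of $\Gamma$.

We now compare membership queries with the best possible use of partial
queries. We need the following theorem of Moshkov \cite{moshkov} and
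Heged\H{u}s \cite{hegedus}. Let $\mathcal C$ be a class of subsets of a finite
set $W$, and let $t\geq2$. Suppose that for every $F\subseteq W$ there is a set
of at most $t$ points on which at most one member of $\mathcal C$ agrees with
$F$. Then $\mathcal C$ can be learned with $O(t\log|\mathcal C|/\log t)$
membership queries.

\begin{theorem}[Value of partial queries]\label{thm:gap}
For every finite language over a finite domain, either $M(n)=2^{\Omega(n)}$ or
$M(n)=O(P(n)^2)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $\Gamma$ is lock-free and not
trivial. Let $N=\NRD(n)$, let $H_0$ be the set of constraints satisfied by the
seed, and let $\mathcal C=\{\sol(T)\mid T\subseteq H_0\}$. Every network has an
equivalent subset of size at most $N$, so $\log|\mathcal C|=O(N\log n)$.

Given $F\subseteq D^X$, let $H$ be the set of constraints of $H_0$ that all
members of $F$ satisfy. Choose a minimal $F'\subseteq F$ such that each
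constraint of $H_0\setminus H$ is violated by a member of $F'$. Each member of
$F'$ violates a constraint that no other member violates. These constraints
form a non-redundant network, so $|F'|\leq N$.

Let $F''$ contain one assignment for each minimal violation set of $H$. It is
disjoint from $F$. Fix a subset of $H$ of size at most $N$ that is equivalent
to $H$. Each member of $F''$ violates a constraint $c$ of this subset. By
Lemma~\ref{lem:minimal}, it is determined by $c$ and by its values on
$\var(c)$. So $|F''|\leq|D|^rN$.

Suppose that $T\subseteq H_0$ and that $\sol(T)$ agrees with $F$ on
$F'\cup F''$. Then $T\subseteq H$, and $T$ meets every minimal violation set of
$H$. Hence $\sol(T)=\sol(H)$. The quoted theorem thus applies with
$t=(1+|D|^r)N$. Since $N\geq\lfloor n/r\rfloor$, it gives $M(n)=O(N^2)$, and we
conclude by \eqref{eq:nrd}.
\end{proof}

\section{Classifying Simple Languages}\label{sec:simple}

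In this section we apply the criterion to Boolean languages, to binary
languages, and to the languages analyzed in \cite{quacq2}. We call a Boolean
language \emph{positive} if each of its relations is a conjunction of unit
clauses and of clauses without negated variables. \emph{Negative} languages are
defined dually.

\begin{theorem}\label{thm:simple}
The following statements hold.
\begin{itemize}
\item[(i)] A language over $\{0,1\}$ is lock-free if and only if it is positive
or negative.
\item[(ii)] Over any finite $D\subset\mathbb Z$ with $|D|\geq2$, the only
non-empty lock-free subset of $\{=,\neq,>\}$ is $\{>\}$.
\item[(iii)] If a lock-free language is Boolean or has arity at most $2$, then
$M(n)=\Theta(P(n))$.
\end{itemize}
\end{theorem}

Every language in the experiments of \cite{quacq2} contains equality, so all of
them have a lock. The language $\{>\}$ shows what a single solution can be
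worth. It is hard without a seed. With a seed and $|D|>2$, it is learned with
an optimal $\Theta(n^2)$ membership queries, whereas \qat, which uses no seed,
asks $\Theta(n^2\log n)$ partial queries in the worst case \cite{quacq2}.

We prove Theorem~\ref{thm:simple} after three lemmas. The first builds locks,
and the other two identify lock-free languages.

\begin{lemma}\label{lem:swap}
Let $A$ be a network on the variables $W\cup\{u\}$, where $u\notin W$. For
$z\in D^W$, let $S(z)$ be the set of values of $u$ that extend $z$ to a
solution. If the sets $S(z)$ are pairwise equal or disjoint, and two of them
are non-empty and distinct, then the language has a lock.
\end{lemma}

\begin{proof}
Take disjoint copies $W_1,W_2$ of $W$ and two variables $u_1,u_2$. Let
$Z=W_1\cup W_2$ and
\[
A_0=A(W_1,u_1)\cup A(W_2,u_2),\qquad A_1=A(W_1,u_2)\cup A(W_2,u_1).
\]
Given $(z_1,z_2)\in D^Z$, these networks allow for $(u_1,u_2)$ the sets
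$S(z_1)\times S(z_2)$ and $S(z_2)\times S(z_1)$. The two products are equal if
$S(z_1)=S(z_2)$, and disjoint otherwise. If $S(z)$ and $S(z')$ are non-empty
and distinct, then $(z,z)$ is neutral and $(z,z')$ is separating.
\end{proof}

\begin{lemma}\label{lem:boolean}
A Boolean language is lock-free if and only if it is positive or negative.
\end{lemma}

\begin{proof}
Suppose that $(A_0,A_1,Z)$ is a lock over a positive language. Each $A_i$ has a
greatest solution $t_i$, and every assignment between a solution of $A_i$ and
$t_i$ is a solution. So, whenever $S_i(z)$ is not empty, its greatest element
agrees with $t_i$ outside $Z$. A neutral $z$ shows that $t_0$ and $t_1$ agree
outside $Z$. Then $S_0(z)$ and $S_1(z)$ intersect whenever both are non-empty,
contradicting (L3). Negative languages are symmetric.

Conversely, let $\Gamma$ be lock-free. Take five variables
$v_{00},v_{10},v_{11},u,u'$ and two assignments $e_0,e_1$, defined by
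$e_0(v_{ij})=i$, $e_1(v_{ij})=j$, $e_0(u)=e_0(u')=0$ and $e_1(u)=e_1(u')=1$.
Let $A$ be the network of all constraints that both satisfy, and consider the
sets $S(z)$ of Lemma~\ref{lem:swap}. If all of them had at most one element,
then $e_0$ and $e_1$ would give the sets $\{0\}$ and $\{1\}$, and hence a lock.
So some $S(z)$ is $\{0,1\}$, and $A$ has a solution $h$ with $h(u)\neq h(u')$.

Let $R\in\Gamma$ and $a,a'\in R$. Form a constraint on $R$ by placing
$v_{a_ja'_j}$ at position $j$ if $(a_j,a'_j)\neq(0,1)$, and either of $u,u'$
otherwise. Every such constraint belongs to $A$. Therefore $R$ contains every
tuple that has $h(v_{a_ja'_j})$ at the positions of the first kind, whatever
its values at the positions where $(a_j,a'_j)=(0,1)$. We distinguish three
cases.

If $h(v_{00})=h(v_{11})=1$, then taking $a'=a$ shows that a non-empty $R$
contains $(1,\ldots,1)$. Taking $a'=(1,\ldots,1)$ then shows that $R$ is closed
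upwards. So $\Gamma$ is positive.

If $h(v_{00})=h(v_{11})=0$, then a non-empty $R$ contains $(0,\ldots,0)$.
Taking $a=(0,\ldots,0)$ shows that $R$ is closed downwards. So $\Gamma$ is
negative.

Suppose finally that $h(v_{00})\neq h(v_{11})$. If $h(v_{00})=1$, then taking
$a'=a$ shows that every relation is closed under complementing all positions,
and we may replace $h$ by $1-h$. So assume that $h(v_{00})=0$ and
$h(v_{11})=1$. If $h(v_{10})=1$, then $R$ contains all tuples between $a$ and
$a\vee a'$. A non-empty $R$ thus has a greatest tuple $t$ and is closed upwards
below $t$. It is defined by the unit clauses $\neg x_j$ with $t_j=0$ together
with clauses without negated variables, so $\Gamma$ is positive. If
$h(v_{10})=0$, then $R$ contains all tuples between $a\wedge a'$ and $a'$, and
dually $\Gamma$ is negative.
\end{proof}

Acyclic sets of inequalities between variables are shown to be learnable in
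polynomial time in \cite{spex}. The next lemma treats inequalities over a
domain of fixed size.

\begin{lemma}\label{lem:order}
The language $\{>\}$ is lock-free over every finite $D\subset\mathbb Z$.
\end{lemma}

\begin{proof}
Suppose that $(A_0,A_1,Z)$ is a lock. Note that the solutions of any network
over $\{>\}$ are closed under pointwise maximum and minimum. We first prove a
claim: if $e_0\in\sol(A_0)$ and $e_1\in\sol(A_1)$ agree on $Z$, and some common
solution $a$ satisfies $a\leq e_0$ and $a\leq e_1$, then $e_0$ and $e_1$ are
common.

Let $\theta$ be an integer. Consider any assignment that follows $e_i$ where
$a>\theta$, follows $a$ where $a<\theta$, and follows either of them at each
variable where $a=\theta$. It satisfies every constraint $x>y$ of $A_i$.
Indeed, $a(x)>a(y)$, so if $y$ follows $e_i$ then $x$ does too. If $y$ follows
$a$, then the value of $x$ is at least $a(x)>a(y)$.

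Let $h_i^\theta$ follow $e_i$ where $a\geq\theta$ and follow $a$ elsewhere.
Then $h_i^\theta\in\sol(A_i)$, and $h_0^\theta$ and $h_1^\theta$ agree on $Z$.
They equal $a$ for large $\theta$, and they equal $e_0$ and $e_1$ for small
$\theta$. Assume that $h_0^{\theta+1}$ and $h_1^{\theta+1}$ are common. Let
$f_i$ agree with $h_i^\theta$ on $Z$ and with $h_i^{\theta+1}$ elsewhere. By
the previous paragraph, $f_i\in\sol(A_i)$. The assignment
\[
\max(f_0,h_1^{\theta+1})=\max(h_0^{\theta+1},f_1)
\]
satisfies $A_0$ by its first expression and $A_1$ by its second. It agrees on
$Z$ with $h_0^\theta$ and $h_1^\theta$, which are therefore common by (L1). The
claim follows by downward induction on $\theta$. By symmetry, it also holds
when $a\geq e_0$ and $a\geq e_1$.

Now let $s$ be a common solution, and let $e_0\in\sol(A_0)$ and
$e_1\in\sol(A_1)$ extend the same separating assignment. By the claim,
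$\max(s,e_0)$ and $\max(s,e_1)$ are common, and hence so is $\max(s,e_0,e_1)$.
By the symmetric claim, $e_0$ and $e_1$ are common, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Part (i) is Lemma~\ref{lem:boolean}. For (ii), Lemma~\ref{lem:swap} applies to
a single equality and to a clique of disequalities on $|D|$ variables. In both
networks, $u$ is determined by the other variables and is not constant.
Lemma~\ref{lem:order} deals with the remaining language.

For (iii), we may assume that $\Gamma$ is not trivial, so that
$\NRD(n)=\Omega(n)$. By Theorem~\ref{thm:main} and \eqref{eq:nrd}, it is enough
to show that $\CL(n)=O(\NRD(n))$.

Let $\Gamma$ be Boolean, say positive. For a non-empty $R\in\Gamma$ with
greatest tuple $t$, call a set $J$ of positions \emph{critical} if it is
minimal such that setting the positions of $J$ to $0$ takes $t$ out of $R$.
Then $R$ is defined by unit clauses and by the clauses $\bigvee_{j\in J}x_j$
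with $J$ critical. Let $k$ be the largest size of a critical set in $\Gamma$,
or $1$ if there is none. Each constraint of a chain contributes a new clause of
length at most $k$, so $\CL(n)=O(n^k)$. This settles the case $k=1$. For
$k\geq2$, take $R$ and $J$ with $|J|=k$, two variables $y_0,y_1$, and a group
of $\lfloor(n-2)/k\rfloor$ further variables for each position of $J$. For each
choice of one variable per group, apply $R$ with the chosen variables on $J$
and with $y_{t_j}$ at each position $j\notin J$. Setting $y_0$ and the chosen
variables to $0$, and all others to $1$, violates this constraint only. So
$\NRD(n)=\Omega(n^k)$.

Let $\Gamma$ have arity at most $2$, so that $\CL(n)=O(n^2)$. Suppose that some
relation $R$ contains $(a,d')$, $(a',d)$ and $(a',d')$ but not $(a,d)$. As in
\cite{quacq2,chain}, apply $R$ to every pair formed by a variable of the first
half of $X$ and a variable of the second half. Giving $(a,d)$ to one pair, $a'$
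to the rest of the first half and $d'$ to the rest of the second violates just
one constraint. So $\NRD(n)=\Omega(n^2)$. If there is no such $R$, then for
each binary relation $R$ the sets $\{d\mid(a,d)\in R\}$ are pairwise equal or
disjoint. By Lemma~\ref{lem:swap}, the non-empty ones are all equal. Every
constraint is then a conjunction of conditions $x\neq d$ with $d\in D$, and
$\CL(n)\leq|D|n$.
\end{proof}

Our bounds count queries and ignore the time needed to generate them. A
decisive pair can be found by exhaustive search, and the following example
shows that no polynomial-time method should be expected in general.

\begin{proposition}\label{prop:time}
There is a lock-free language that can be learned in polynomial time with
partial queries but, unless $\mathrm{P}=\mathrm{NP}$, cannot be learned in
deterministic polynomial time with membership queries, even from a seed.
\end{proposition}

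\begin{proof}
Let $D=\{\top,1,2,3,\alpha,\beta,\gamma\}$ and $\Gamma=\{R\}$. The constraint
$R(x,u,v)$ requires that $(x,u,v)\neq(\alpha,\beta,\gamma)$ and that, if
$x=\top$, then $u$ and $v$ are distinct elements of $\{1,2,3\}$. If a variable
is repeated in $R(x,u,v)$, this constraint is equivalent to $x\neq\top$.

For distinct $x,u,v$, give them the values $\alpha,\beta,\gamma$ and give $1$
to all other variables. This assignment violates only $R(x,u,v)$. So $n^3$
queries find all constraints of $T$ without repeated variables. Let $G_x$ be
the graph of the pairs $\{u,v\}$ found in this way for $x$. If $G_x$ is not
3-colorable, then $x\neq\top$ is implied. Otherwise, the query formed by
$x=\top$ and a proper coloring of the other variables tells whether $T$ imposes
$x\neq\top$. Thus $O(n^3)$ membership queries suffice, and $\Gamma$ is
lock-free by Theorem~\ref{thm:main}. With partial queries, the coloring step
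can be replaced by the queries $(x=\top,u=1)$ for all $u\neq x$, which takes
polynomial time.

Given a graph $G$ and a new variable $x$, let $T$ contain $R(x,u,v)$ for each
edge $\{u,v\}$, and let $T'=T\cup\{R(x,x,x)\}$. Simulate a polynomial-time
membership learner on $T'$ with the seed $(1,\ldots,1)$. If $G$ is 3-colorable,
then $T$ and $T'$ are not equivalent, so some query lies in
$\sol(T)\setminus\sol(T')$. Such a query contains a proper 3-coloring of $G$.
Inspecting the queries therefore decides 3-colorability.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined which finite languages can be acquired with polynomially
many membership queries. Given one solution, they are the lock-free languages.
Without one, a constant solution is needed as well. There is nothing between a
cost linear in the size of the basis and a cost exponential in the number of
variables, and it is decidable which case holds. On lock-free languages,
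partial queries bring at most a quadratic saving in queries, although they can
still make queries much easier to compute.

Two questions remain open. We do not know whether $M(n)$ is within a
polylogarithmic factor of $P(n)$ for every lock-free language; we have proved a
constant factor only in the Boolean and binary cases. We also do not know which
lock-free languages can be learned from membership queries in polynomial time.

\end{document}
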